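\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\suc}{\mathbf S}
\newcommand{\F}{\mathsf F}
\newcommand{\T}{\mathsf T}
\newcommand{\jn}{\ \mathsf N}
\newcommand{\jb}{\ \mathsf B}
\newcommand{\IS}{\mathrm I\Sigma_2}
\newcommand{\GR}{\mathsf{GR}}
\newcommand{\GO}{\mathsf{GO}}
\newcommand{\hs}{\mathrel{\triangleright}}
\newcommand{\eqv}{\dashv\vdash}
\newcommand{\one}{\;/\;}
\newcommand{\both}{\;/\!\!/\;}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

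\begin{document}

\title{The Provability Logics of Reflective and Omega Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Grounded arithmetic gives up excluded middle and the deduction theorem, so the classical theory of provability does not say which laws its provability predicate obeys. Ford left this question open for the reflective system RGA and for OGA, its extension by the rule ATI. This paper determines all such laws that can be stated in a propositional modal language, for the standard arithmetization of provability of sentences. The language has the grounded connectives and a conditional whose antecedent is a provability claim. For each system we give a decidable calculus that derives exactly the schematic judgments holding in that system under every substitution of sentences, grounded or not. We also axiomatize the schematic judgments that always preserve truth. Both systems satisfy L\"ob's theorem, RGA in a form that uses the new conditional. Each has exactly one further axiom scheme: OGA knows that provability is decided, and RGA knows an extended form of Leivant's principle. The two logics are incomparable, and together they derive that inconsistency is provable. The completeness proof for RGA uses a Solovay function that plays a game against the computation extracted from each proof it meets.

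\section{Introduction}
\label{sec:intro}

A system built to reason about its own computations should be able to reason about its own proofs. For Peano arithmetic the extent of such reasoning is known exactly. Solovay showed that the derivability conditions and L\"ob's theorem generate every propositional law that the system can prove about its provability predicate~\cite{solovay}. For grounded arithmetic even the familiar conditions have been in doubt.

\paragraph{The question.}
Ford~\cite{ford} presents two systems. Reflective Grounded Arithmetic (RGA) is a paracomplete arithmetic over the untyped $\lambda$-calculus. Omega Grounded Arithmetic (OGA) adds one rule, ATI, which declares a universal sentence decided when all its instances are. Ford proves the first derivability condition for OGA and leaves open the other two, along with L\"ob's theorem (footnote to his Section~6.1). His conclusion asks which conditions a grounded provability predicate satisfies. It also suggests an inversion, in which RGA escapes L\"ob's theorem and proves its own consistency while OGA does not.

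\paragraph{The answer.}
Write $\Box\varphi$ for ``$\varphi$ is provable.'' RGA cannot in general discharge this hypothesis into the material conditional $\neg\Box\varphi\lor\psi$. It can discharge it into the sentence ``for every $y$, either $y$ is not a proof of $\varphi$, or $\psi$,'' which we write $\Box\varphi\Rightarrow\psi$. With this conditional, both systems satisfy the derivability conditions and L\"ob's theorem. Each then has one more scheme:
\[
\text{OGA:}\quad \vdash\Box A\lor\neg\Box A,
\qquad\qquad
\text{RGA:}\quad \Box H[B]\vdash\Box H[B\land\Box B].
\]
Here $H$ is any strictly positive context. Our main theorem says that the list ends there. It covers judgments with hypotheses as well as theorems, and its variables range over all closed terms, including paradoxical ones.

\paragraph{What ATI costs.}
There is an inversion, though it does not concern consistency, which neither system proves of itself. The weaker system knows a law about its own proofs that the stronger one lacks. RGA can verify that each of its proofs supplies provable reasons for the disjunctions it asserts. Once provability is declared decided, that law yields $\Box\Box\F$, where $\F$ is falsity. The same law explains why L\"ob's theorem looks inert in RGA: a material conditional $\Box\varphi\to\psi$ is a theorem there only if $\psi$ already is.

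\paragraph{Where the difficulty lies.}
The result for OGA reduces to Solovay's. The result for RGA does not, because RGA is constructive. Its closest relative is the work of Ardeshir and Mojtahedi on Heyting arithmetic~\cite{am}, where the extended Leivant principle comes from. Their proofs use implication, induction on first-order formulas, and Kripke models of arithmetic. RGA has no general implication obeying the deduction theorem, and its sentences are arbitrary programs, so both directions need other arguments. We extract from each derivation an enumerable record of evaluations, which we call a \emph{ground}. Soundness follows because RGA can verify that this record is correct. Completeness follows from a self-referential process that plays against the record.

\paragraph{Contributions.}
\begin{itemize}
\item Decidable calculi that are arithmetically sound and complete for propositional modal judgments about the standard provability predicates of RGA and OGA (Theorem~\ref{thm:main}).
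\item Axiomatizations of the modal judgments that always preserve truth, corresponding to Solovay's second theorem (Theorem~\ref{thm:true}).
\item Answers to the questions of~\cite{ford} on the derivability conditions and L\"ob's theorem, and the incomparability of the two logics (Corollary~\ref{cor:answers}).
\end{itemize}
The proofs are conventional ones and have not been machine-checked.

\section{Background: RGA and OGA}
\label{sec:bg}

\subsection{Syntax and Rules}

We recall the systems of~\cite{ford}, using named variables. The terms are
\[
t ::= x\mid\bot\mid 0\mid\suc t\mid t=t\mid\neg t\mid t\lor t\mid\lambda x.t\mid t\,t\mid\cR\mid\cA ,
\]
and we take every term of this grammar to be well formed. Any term may be asserted. A \emph{sentence} is a closed term. The constant $\bot$ denotes divergence; falsity is $\F:=0$, and $\T:=\neg\F$. The numeral of $n$ is $\num n$. We abbreviate $t=t$ by $t\jn$ and $t\lor\neg t$ by $t\jb$, and call $t$ \emph{decided} if $t\jb$ is derivable. Further,
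\[
a\land b:=\neg(\neg a\lor\neg b),\qquad a\to b:=\neg a\lor b,\qquad
\forall x\,b:=\cA(\lambda x.b),\qquad \exists x\,b:=\neg\forall x\,\neg b .
\]
The \emph{head steps} are
\[
(\lambda x.b)\,c\hs b[c/x],\qquad \cR gh0\hs g,\qquad \cR gh\,\num{n+1}\hs h\,\num n\,(\cR gh\,\num n),
\]
together with $t\,u\hs t'\,u$ whenever $t\hs t'$. Figure~\ref{fig:rules} lists the rules.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lp{0.82\textwidth}@{}}
structure & hypothesis, weakening, cut, and substitution of a term for a variable\\
values & $a\both a=\num1$;\quad $\neg a\both a=0$\\
negation & $a\both\neg\neg a$;\quad $a,\neg a\one c$\\
disjunction & $a\one a\lor b$;\quad $b\one a\lor b$;\quad $\neg a,\neg b\one\neg(a\lor b)$;\quad $\neg(a\lor b)\one\neg a$;\quad $\neg(a\lor b)\one\neg b$;\newline
from $\Gamma\vdash a\lor b$ and $\Gamma,a\vdash c$ and $\Gamma,b\vdash c$ infer $\Gamma\vdash c$\\
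equality & $a=b\one b=a$;\quad $a\ne b\one b\ne a$;\quad $a=b,\ p[a]\one p[b]$;\newline
$a\jn,\ b\jn\one(a=b)\jb$;\quad $(a=b)\jb\one(a\jn)\land(b\jn)$\\
numbers & $\one0\jn$;\quad $a\jn\both\suc a\jn$;\quad $a\jn\one\suc a\ne0$;\quad $a\ne b\both\suc a\ne\suc b$;\newline
$\suc a=\suc b\one a=b$;\quad $\bot\jn\one c$\\
induction & from $\Gamma\vdash c[0]$ and $\Gamma,x\jn,c[x]\vdash c[\suc x]$ and $\Gamma\vdash a\jn$ infer $\Gamma\vdash c[a]$\\
conversion & for $c\hs c'$:\quad $c\both c'$;\quad $\neg c\one\neg c'$;\quad $c'\jn\one c=c'$\\
recursor & $a\jn,\ h\,a\,(\cR gha)\jn\one\cR gh(\suc a)=h\,a\,(\cR gha)$\\
quantifier & $\cA f,\ a\jn\one f\,a$;\quad $\neg(f\,a),\ a\jn\one\neg\cA f$;\newline
($\cA I$) from $\Gamma,x\jn\vdash f\,x$ infer $\Gamma\vdash\cA f$;\newline
($\neg\cA E$) from $\Gamma\vdash\neg\cA f$ and $\Gamma,x\jn,\neg(f\,x)\vdash c$ infer $\Gamma\vdash c$\\
\hline
ATI & $\forall x\,((f\,x)\jb)\one(\cA f)\jb$\qquad (OGA only)
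\end{tabular}
\caption{The rules. A slash separates premises from conclusion in a common context $\Gamma$, and a double slash works in both directions. The variable $x$ is fresh.}
\label{fig:rules}
\end{figure}

We use one result of~\cite{ford}, its Theorem~4.1: judgments derivable in OGA, and hence those derivable in RGA, preserve $\omega$-truth. This semantics evaluates a quantifier by its numerical instances, so on first-order arithmetical sentences it is ordinary truth. We need no other property of $\omega$-truth. In particular, both systems prove only true first-order sentences.

\subsection{Arithmetic Inside RGA}

When we reason about numbers in RGA, each free variable $x$ carries a tacit hypothesis $x\jn$. We write $a\eqv b$ for interderivability.

\begin{lem}[positive reasoning]
\label{lem:positive}
In RGA, $\F,\land,\lor,\forall,\exists$ obey their intuitionistic introduction and elimination rules, for arbitrary terms. Each primitive recursive function is represented by a term whose totality and defining equations are derivable. Quantifier-free formulas over these terms are decided and obey classical logic.
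\end{lem}

\begin{proof}
Symmetry and the rule $a=b,p[a]\one p[b]$ give transitivity, and give $a\jn$ and $b\jn$ from $a=b$. If $c\hs c'$, then $\neg c'$ yields in turn $c'=0$, $c=c'$, $c=0$ and $\neg c$. So a head step can be taken in either direction, also under a negation. The rules for $\forall$ and $\exists$ now follow from the quantifier rules, and those for $\land$ from the rules for negated disjunctions. From $0=0$ we get $\neg\F$, so $\F$ entails everything.

Represent composition by substitution, and recursion on $y$ from $g$ and $h$ by $\cR\,t_g\,(\lambda y.\lambda z.t_h)\,y$. The conversion and recursor rules give the defining equations whenever their right sides are numbers, and induction gives totality. Equations between numbers are decided, and proof by cases carries decidedness through $\neg$ and $\lor$. It also discharges a decided hypothesis $a$: from $\Gamma,a\vdash b$ we get $\Gamma\vdash a\to b$.
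\end{proof}

We identify first-order formulas, over $\F$ and primitive recursive equations, with the corresponding terms. A $\Sigma_1$ formula has the form $\sigma=\exists y\,\delta(y)$ with $\delta$ quantifier-free. By pairing, RGA proves that these formulas are closed under $\land,\lor,\exists$. For such a $\sigma$ and any term $b$, define the \emph{search conditional}
\[
\sigma\Rightarrow b\;:=\;\forall y\,(\neg\delta(y)\lor b).
\]
Since $\delta(y)$ is decided, the quantifier rules give, in both systems,
\begin{equation}
\label{eq:search}
\Gamma,\sigma\vdash b\ \text{ iff }\ \Gamma\vdash\sigma\Rightarrow b,\qquad
\neg\sigma\eqv\sigma\Rightarrow\F,\qquad
\neg(\sigma\Rightarrow b)\eqv\sigma\land\neg b .
\end{equation}

For either system, $\Box\varphi$ is the $\Sigma_1$ sentence saying that some $y$ codes a derivation of $\vdash\varphi$. Derivability conditions depend on how this is expressed. We use the standard primitive recursive checker, which tests each line against Figure~\ref{fig:rules}.

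\subsection{Borrowing Classical Arguments}

Our auxiliary theory is $\IS$: classical arithmetic with symbols for the primitive recursive functions and with $\Sigma_2$-induction, or equivalently $\Pi_2$-induction. An assertion that certain proofs exist holds \emph{verifiably} if $\IS$ proves that assertion. The next lemma adapts known conservation results for intuitionistic arithmetic (Section~\ref{sec:related}).

\begin{lem}[transfer]
\label{lem:transfer}
Verifiably, if $\sigma$ and $\tau$ are $\Sigma_1$ and $\IS$ proves $\sigma\to\tau$, then RGA derives $\sigma\vdash\tau$.
\end{lem}

\begin{proof}
Formulate $\IS$ as a sequent calculus with quantifier-free initial sequents and the $\Pi_2$-induction rule. By free-cut elimination~\cite{buss}, which $\IS$ proves, there is a proof of $\sigma\longrightarrow\tau$ in which each formula is quantifier-free, or $\Sigma_1$, or of the form $\forall x\,\eta(x)$ with $\eta$ in $\Sigma_1$.

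Let $\rho$ be a term. For a formula $\varphi$ of the first two kinds put $\varphi^\rho=\varphi\lor\rho$, and say that $\rho$ \emph{covers} $\varphi$ if RGA derives $\varphi\vdash\rho$. For the third kind put $(\forall x\,\eta)^\rho=\forall x\,(\eta\lor\rho)$, and say that $\rho$ covers it if RGA derives $\eta(t)\vdash\rho$ for some arithmetical term $t$. If $\rho$ covers $\varphi$, then $\varphi^\rho\vdash\rho$. We prove the following by induction on height, for all substitution instances $\Gamma\longrightarrow\Delta$ of sequents in the proof:
\[
\text{if $\rho$ covers every member of $\Delta$, then RGA derives }\Gamma^\rho\vdash\rho .
\]
The claim for $\Gamma\longrightarrow\Delta,\varphi$ gives $\Gamma^\rho\vdash\varphi^\rho$ whenever $\rho$ covers $\Delta$. To see this, apply it with $\varphi\lor\rho$ in place of $\rho$, or with $\eta(x)\lor\rho$ for a fresh $x$ if $\varphi=\forall x\,\eta$.

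A cut on $\varphi$ therefore becomes a cut on $\varphi^\rho$. The premise of an induction gives $\Gamma^\rho,\varphi(z)^\rho\vdash\varphi(z+1)^\rho$ with $z$ fresh. Induction in RGA then gives $\Gamma^\rho,\varphi(0)^\rho\vdash\varphi(t)^\rho$, and $\rho$ covers $\varphi(t)$. For right $\forall$-introduction, substitute the covering term for the eigenvariable of the premise. The other quantifier rules are those of Lemma~\ref{lem:positive}. Initial sequents and propositional rules have decided principal formulas and follow by cases.

Finally take $\rho=\tau$. The inductive claim is $\Pi_2$, so $\IS$ verifies the argument.
\end{proof}

We refer to this lemma as \emph{transfer}. Together with the formalized $\Sigma_1$-completeness of $\IS$, it shows that $\IS$ proves $\sigma\to\Box\sigma$ for each $\Sigma_1$ sentence $\sigma$. Hence RGA derives $\sigma\vdash\Box\sigma$.

\section{The Two Logics, Together}
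\label{sec:logics}

\subsection{Shared Rules and One Scheme Each}

Modal formulas are given by
\[
A::=p\mid\F\mid\neg A\mid A\lor A\mid\Box A\mid\Box A\Rightarrow A,
\]
with $\T,\land,\to$ and $\mathsf B$ defined as before. A \emph{realization} $*$ assigns an arbitrary sentence to each variable. It extends to all formulas by reading $\Box$ as the provability predicate of the system in question and $\Rightarrow$ as the search conditional. A finite judgment $\Gamma\vdash A$ is \emph{valid} in the system if $\Gamma^*\vdash A^*$ is derivable there for every realization. The formulas without $\Rightarrow$ use only the connectives of~\cite{ford}.

The calculus $\mathsf G$ has hypothesis, weakening, cut, the negation and disjunction rules of Figure~\ref{fig:rules}, the axiom $\vdash\neg\F$, the laws~\eqref{eq:search} with $\Box A$ for $\sigma$, and
\[
(\mathrm K)\ \ \frac{\Gamma\vdash A}{\Box\Gamma\vdash\Box A}\qquad\quad
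(4)\ \ \Box A\vdash\Box\Box A\qquad\quad
(\mathrm L)\ \ \Box(\Box A\Rightarrow A)\vdash\Box A .
\]
A \emph{positive context} $H[\cdot]$ has one hole, reached only through $\land$, $\lor$ and right sides of $\Rightarrow$. The calculi $\GR$ and $\GO$ add to $\mathsf G$, respectively,
\[
(\mathrm{Le})\ \ \Box H[B]\vdash\Box H[B\land\Box B]
\qquad\text{and}\qquad
(\mathrm{Dec})\ \ \vdash\Box A\lor\neg\Box A .
\]

\begin{thm}[arithmetical completeness]
\label{thm:main}
A modal judgment is valid in RGA if and only if it is derivable in $\GR$. It is valid in OGA if and only if it is derivable in $\GO$. Both calculi are decidable.
\end{thm}

\begin{thm}[the true conditions]
\label{thm:true}
A modal judgment $\Gamma\vdash A$ preserves $\omega$-truth under all realizations in RGA if and only if $\GR$ derives $A$ from $\Gamma$ and finitely many hypotheses of the forms
\[
\Box B\lor\neg\Box B,\qquad \Box B\Rightarrow B,\qquad \Box(B\lor C)\Rightarrow(\Box B\lor\Box C).
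\]
It does so under all realizations in OGA if and only if $\GO$ derives $A$ from $\Gamma$ and finitely many hypotheses $\Box B\Rightarrow B$.
\end{thm}

The proofs occupy the rest of this section and the next three. We begin with the shared rules.

\begin{lem}[L\"ob's theorem]
\label{lem:lob}
$\mathsf G$ is sound for both systems. Verifiably, each is closed under L\"ob's rule: from $\Box\varphi\vdash\varphi$ infer $\vdash\varphi$.
\end{lem}

\begin{proof}
Given a derivation of $\Gamma\vdash\varphi$, the theory $\IS$ proves that derivations of the members of $\Gamma$ can be joined to it by cuts. Transfer gives (K). Axiom (4) is a case of $\sigma\vdash\Box\sigma$.

The usual diagonal construction needs only a primitive recursive substitution function and the equality rules. It gives a sentence $\kappa\eqv(\Box\kappa\Rightarrow\varphi)$. From $\kappa,\Box\kappa\vdash\varphi$ we get $\Box\kappa\vdash\Box\varphi$ by (K) and (4). Put $\chi=(\Box\varphi\Rightarrow\varphi)$. Then $\chi,\Box\kappa\vdash\varphi$, so $\chi\vdash\kappa$, and therefore $\Box\chi\vdash\Box\kappa\vdash\Box\varphi$. This is (L).

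If $\Box\varphi\vdash\varphi$, we obtain successively $\chi$, $\Box\chi$, $\Box\varphi$ and $\varphi$ as theorems. This transformation of derivations is primitive recursive and is verified in $\IS$.
\end{proof}

\subsection{What Follows}

\begin{cor}[the derivability conditions]
\label{cor:answers}
\leavevmode
\begin{enumerate}
\item The formulas $\Box(A\to B)\to(\Box A\to\Box B)$, $\ \Box A\to\Box\Box A$ and $\Box(\Box A\to A)\to\Box A$ are valid in OGA.
\item The judgment $\Box(\Box A\to B)\vdash\Box B$ is valid in RGA. None of the three schemes in (1) is.
\item Neither system proves its own consistency statement $\neg\Box\F$.
\item The two logics are incomparable, and $\mathsf G+(\mathrm{Le})+(\mathrm{Dec})$ derives $\Box\Box\F$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Apply (K) to $A\to B,A\vdash B$. By (Dec), boxed hypotheses can be discharged into $\to$, and $\Box A\Rightarrow A$ is interderivable with $\Box A\to A$.

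(2) Since $\neg\Box A\vdash\Box A\Rightarrow A$, rules (K) and (L) give $\Box\neg\Box A\vdash\Box A$. So $\neg\Box A\land\Box\neg\Box A$ is contradictory. By (Le), $\Box(\neg\Box A\lor B)$ yields $\Box((\neg\Box A\land\Box\neg\Box A)\lor B)$, and hence $\Box B$. By soundness for $\Sigma_1$ sentences, RGA therefore proves $\Box\varphi\to\psi$ only if it proves $\psi$. With $A=B=\F$, each scheme in (1) would then yield a proof of $\Box\F$ or $\Box\Box\F$, and both are false.

(3) Otherwise $\Box\F\vdash\F$, and L\"ob's rule gives $\F$.

(4) The instance of (Dec) for $\F$ gives $\vdash\Box\F\to\Box\F$. Now (K) and the derivation in (2) give $\Box\Box\F$. This is false for each system, so neither validates the other's scheme.
\end{proof}

\subsection{Normal Forms}

A formula is \emph{normal} if it is built from $\F$, $\T$ and the \emph{literals} $p,\neg p$ by $\land,\lor,\Box,\Rightarrow$. Every formula is interderivable in $\mathsf G$ with a normal one: push negations inward by De Morgan's laws and~\eqref{eq:search}, and use (K) under boxes. Subformulas of a normal formula are taken with respect to this grammar. The divergent constant lets us interpret $p$ and $\neg p$ separately.

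\begin{lem}[separate polarities]
\label{lem:polar}
In either system, assign a sentence $\ell^+$ to each literal $\ell$ so that $p^+\vdash\neg((\neg p)^+)$ and $(\neg p)^+\vdash\neg(p^+)$. Extend $+$ to normal formulas in the same way as a realization. Then some realization satisfies $B^*\eqv B^+$ for all normal $B$.
\end{lem}

\begin{proof}
Write $\alpha=p^+$ and $\beta=(\neg p)^+$, and put $p^*=\alpha\lor(\neg\beta\land\bot)$. Both $\bot$ and $\neg\bot$ entail $\bot\jn$, and hence everything. So $p^*\eqv\alpha$ and $\neg p^*\eqv\neg\alpha\land\beta\eqv\beta$. Continue by induction on $B$, using (K) and~\eqref{eq:search}.
\end{proof}

\section{Grounds, and the Soundness of Leivant's Principle}
\label{sec:grounds}

Throughout this section and the next, $\vdash$ between terms and $\Box$ applied to a sentence refer to RGA.

\subsection{Records of Evaluation}

A \emph{fact} $u\mapsto n$ assigns a number to a closed term. A set $X$ of facts \emph{supports} a fact if the fact appears on the left below and the condition on the right holds in $X$. Here $\vec a$ is a possibly empty list of further arguments.
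\[
\begin{array}{ll}
0\mapsto0&\text{always}\\
\suc a\mapsto m+1&a\mapsto m\\
(a=b)\mapsto n&a\mapsto k\text{ and }b\mapsto l,\text{ with }n=1\text{ if }k=l\text{ and }n=0\text{ otherwise}\\
\neg a\mapsto1-n&a\mapsto n,\text{ with }n\le1\\
a\lor b\mapsto1&a\mapsto1\text{ or }b\mapsto1\\
a\lor b\mapsto0&a\mapsto0\text{ and }b\mapsto0\\
\cA f\mapsto1&f\,\num m\mapsto1\text{ for all }m\\
\cA f\mapsto0&f\,\num m\mapsto0\text{ for some }m\\
(\lambda x.b)\,c\,\vec a\mapsto n&b[c/x]\,\vec a\mapsto n\\
\cR ghc\,\vec a\mapsto n&c\mapsto0\text{ and }g\,\vec a\mapsto n,\text{ or }c\mapsto m+1\text{ and }h\,\num m\,(\cR gh\,\num m)\,\vec a\mapsto n\text{ for some }m
\end{array}
\]
A set is \emph{self-supporting} if it supports each of its members. A \emph{ground of rank $\xi$} is a recursively enumerable set of facts labelled with ordinal notations below $\omega^\xi$, in which each labelled fact is supported by the facts with smaller labels. A fact may have several labels. Sets are given by enumeration indices, so being a ground is a $\Pi_2$ property of an index and a rank.

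We use the following classical bound~\cite{gentzen,sommer}. For each $k$, the theory $\IS$ proves transfinite induction for $\Pi_1$ formulas up to $\omega^{\omega^k}$. This holds verifiably. Indeed, $k$ nested inductions give $\Pi_2$ transfinite induction up to $\omega^k$, and Gentzen's jump of a $\Pi_1$ formula is $\Pi_2$.

Let $\Fin$ consist of the facts generated in finitely many steps by all clauses except the one for $\cA f\mapsto1$. Labelled by the number of steps, it is a ground of rank $1$.

\begin{lem}[correctness]
\label{lem:correct}
The theory $\IS$ proves each instance of the following, for enumerable self-supporting $X$.
\begin{enumerate}
\item A true $\Sigma_1$ sentence has value $1$ in $\Fin$.
\item A first-order sentence with value $1$ in $X$ is true, and one with value $0$ is false.
\item If $a\land b$ has value $1$ in $X$, so do $a$ and $b$. If $a\lor b$ has value $1$, so does one of them. If $\sigma\Rightarrow b$ has value $1$ and $\sigma$ is true, then $b$ has value $1$.
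\end{enumerate}
\end{lem}

\begin{proof}
By induction on the definition of a primitive recursive $f$, if closed terms $\vec a$ have values $\vec m$ in $\Fin$, then $t_f[\vec a]$ has value $f(\vec m)$ there. The recursion case uses $\Sigma_1$-induction on the value of the recursion argument. So $\Fin$ evaluates quantifier-free sentences correctly, and (1) follows.

By $\Pi_1$-induction on labels in $\Fin$, a term with a value in $\Fin$ has no other value in $X$. This gives (2) for quantifier-free sentences. The support clauses extend it by induction on formulas.

Part (3) also follows from the support clauses. In its last case, choose $m$ with $\delta(m)$ true. Then $\neg\delta(\num m)\lor b$ has value $1$, and by (2) its first disjunct does not.
\end{proof}

Call $a$ a \emph{proper prefix} of $a\,\vec b$ if $\vec b$ is nonempty. Given $X$, write $u\approx u'$ if $u'$ results from $u$ by replacing zero or more disjoint occurrences of closed subterms, each by a term sharing a value with it in $X$. A \emph{replacement} passes from $u\mapsto n$ to $u'\mapsto n$.

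\begin{lem}[uniqueness and replacement]
\label{lem:replace}
For each $k$, $\IS$ proves the following about a ground $X$ of rank $\xi<\omega^k$. No term has two values, and no proper prefix of a term with a value has a value. Adding all replacements of facts of $X$ gives a ground of rank $\xi+1$.
\end{lem}

\begin{proof}
We show by $\Pi_1$ transfinite induction on the label of $u\mapsto n$ that $u$ has no other value and no proper prefix with a value. Two different values for $u$ would give two different values for a term consulted by its support clause. For $\cR ghc\,\vec a$, first use the induction hypothesis to fix the value of $c$, and hence the reduct. As for prefixes, no clause supports a value for $\cA$, for an abstraction, or for $\cR$ with fewer than three arguments. So a proper prefix with a value contains the head redex of $u$. Its reduct then has a value and is a proper prefix of the reduct of $u$, contrary to the induction hypothesis.

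If $u\mapsto n$ has label $\alpha$ and $u\approx u'$, give $u'\mapsto n$ the label $\omega^\xi+\alpha$. If all of $u$ was replaced, then $u'\mapsto n$ is already in $X$ by uniqueness, so $X$ supports it. Otherwise, as no proper prefix of $u$ can have been replaced, $u'$ has the same form as $u$ in the table. The terms consulted for $u'$ are $\approx$-related to those consulted for $u$, because $\approx$ is preserved by forming terms and by substituting related closed terms into related bodies. The required facts therefore have labels below $\omega^\xi+\alpha$.
\end{proof}

\subsection{From a Derivation to a Ground}

\begin{thm}[grounding]
\label{thm:ground}
From an RGA-derivation $d$ of a judgment $\Gamma\vdash c$ between sentences, one obtains primitive recursively an operation $G_d$ on indices. Verifiably, $\IS$ proves: if $X$ is a ground of rank $2$ giving value $1$ to every member of $\Gamma$, then $G_d(X)$ is a ground giving value $1$ to $c$.
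\end{thm}

\begin{proof}
Unfold $d$ into a tree. Eliminate the substitution rule by pushing substitutions to the leaves and renaming eigenvariables; all other rules are preserved by this. An \emph{assignment} replaces all free variables by numerals.

\emph{A closure operation.} Given a ground, perform three steps.
\begin{enumerate}
\item[(i)] Add all facts $\num n\mapsto n$.
\item[(ii)] Add all replacements, as in Lemma~\ref{lem:replace}.
\item[(iii)] Add each supported fact about a numerical instance of a subterm $t$ of $d$, with two restrictions. Do not add facts $\cA f\mapsto1$. If $t=\cR ghc\,\vec a$, require that $\vec a$ is empty or $c$ is a numeral.
\end{enumerate}
Each step is enumerable and, with new labels placed on top, raises the rank by one. Repeat the three steps $\omega$ times and let $\Cl(X)$ be the union. By $\Pi_2$-induction it is a ground, with rank raised by $\omega$, and it is closed under (i)--(iii).

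Under any assignment, each RGA rule written with a slash and used in $d$ preserves having value $1$ in $\Cl(X)$. Self-support takes the premises apart, closure assembles the conclusion, and values are unique. This is immediate for the rules on values, connectives, symmetry, decidedness of equations and successor. The premises of the two explosion rules never have value $1$. The rule $a=b,p[a]\one p[b]$ is a replacement. The conversion rules use the last two support clauses, where any recursion argument is a numeral. In the recursor rule, $a$ has a value $m$; replacement gives a value to $h\,\num m\,(\cR gh\,\num m)$, and (iii) gives the same value to $\cR gh(\suc a)$. The two quantifier rules with a slash use a replacement between $a$ and the numeral of its value.

\emph{The induction.} To each node $\Gamma'\vdash c'$ we attach an operation $G$ that extends grounds and raises ranks by a fixed ordinal below $\omega^\omega$. It has the following property, for all assignments at once: if every member of $\Gamma'$ has value $1$ in $X$, then $c'$ has value $1$ in $G(X)$. Let $G_1,G_2,\ldots$ belong to the premises, in the order of Figure~\ref{fig:rules}.
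\begin{itemize}
\item For a hypothesis use the identity, and for weakening use $G_1$.
\item For cut and proof by cases, apply the $G_j$ in order. For a rule with a slash, do the same and then apply $\Cl$.
\item For $\neg\cA E$ apply $G_1$, $\Cl$ and $G_2$. After the first two, some $\neg(f\,\num m)$ has value $1$, as does $\num m\jn$. Use the property of $G_2$ with $m$ assigned to the eigenvariable.
\item For $\cA I$ apply $\Cl$ and $G_1$. For every assignment under which $\Gamma'$ has value $1$ in $X$, all the terms $f\,\num m$ now have value $1$. Add the corresponding facts $\cA f\mapsto1$ with a top label. They form an enumerable set.
\item For induction apply $G_1$ and $G_3$, then iterate $G_2\circ\Cl$, and take the union. By $\Pi_2$-induction the iterates form a chain of grounds. By $\Sigma_1$-induction, $c[\num m]$ has value $1$ in the $m$th iterate. A final $\Cl$ replaces the appropriate numeral by $a$.
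\end{itemize}
Composition adds the increases in rank, and iteration multiplies an increase by $\omega$. Choose $k\ge1$ with all these finitely many increases below $\omega^k$. Then ranks below $\omega^k$ stay below it, so Lemma~\ref{lem:replace} applies throughout.

The operations are primitive recursive on indices and ranks by the $s$-$m$-$n$ theorem. The $\IS$-proof is assembled by recursion on $d$ from one template for each rule, and $\IS$ verifies this assembly.
\end{proof}

If $d$ has no hypotheses, put $X_d=G_d(\emptyset)$. Write $X_d(t)$ for the $\Sigma_1$ sentence saying that $t\mapsto1$ belongs to $X_d$.

\subsection{From a Ground Back to the Sentence}

Lemma~\ref{lem:correct} handles first-order sentences. Soundness for arbitrary realizations needs more: RGA must pass from a statement about the code of a program to the program itself. We arrange this for finitely many patterns of terms at a time.

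\begin{lem}[return]
\label{lem:return}
Verifiably, for every derivation $d$ of a sentence without hypotheses and every sentence $t$, RGA derives $X_d(t)\vdash t$.
\end{lem}

\begin{proof}
\emph{Finitely many schemes.} Every fact of $X_d$ is generated by replacements and by numerical instances of finitely many schemes
\[
\text{from }t_1\mapsto s_1,\ \ldots,\ t_r\mapsto s_r\text{ infer }t_0\mapsto s_0 .
\]
Here the $s_j$ are primitive recursive terms, and RGA derives $t_1=s_1,\ldots,t_r=s_r\vdash t_0=s_0$. For (i) the scheme is $x\mapsto x$. For (iii) the schemes are the support clauses for the subterms of $d$. The restriction on $\cR$ ensures that the conversion and recursor rules justify them. For an application of $\cA I$ the scheme is its concluding judgment, with all values $1$.

Let $K(u,n)$ be the $\Sigma_1$ statement that $u\mapsto n$ has such a finite generating sequence. Inclusion in $K$ is a $\Pi_2$ property and is preserved at every step of Theorem~\ref{thm:ground}. So transfer gives $X_d(t)\vdash K(\gn t,1)$.

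\emph{A partial value predicate.} The \emph{shape} of a closed term is obtained by replacing its maximal numeral subterms with distinct variables, in a fixed order. Start with $t$, the numerals, and all numerical instances of the terms $t_j$ in the schemes. Close under taking closed subterms and under replacing closed subterms by numerals. The resulting set $\cF$ has finitely many shapes $p_1,\ldots,p_l$. Define the RGA term
\[
V(u,y):=\bigvee_{j\le l}\exists\vec x\,\bigl(u=\gn{p_j(\dot{\vec x})}\land p_j(\vec x)=y\bigr),
\]
where the dots indicate substitution of numerals. A code in $\cF$ determines its shape and its numerals. Thus the equality rules give
\begin{equation}
\label{eq:V}
V(\gn{q(\dot{\vec z})},y)\eqv q(\vec z)=y
\end{equation}
for each term $q$ whose numerical instances lie in $\cF$. In particular, $V$ is single-valued and gives a numeral only its own value. RGA also derives the following, by a finite case distinction on shapes and positions, using $a=b,p[a]\one p[b]$ in each case:
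\begin{quote}
($\dagger$) If $V(a,m)$, and $u'$ results from $u\in\cF$ by replacing one occurrence of $a$ by $\num m$, then each of $V(u,n)$ and $V(u',n)$ yields the other.
\end{quote}

\emph{Rewriting.} Now reason in RGA. Call a finite set $E$ of facts \emph{good} if they satisfy $V$ and their terms are not numerals. Read $E$ as a set of rewrite rules $a\rightsquigarrow\num m$. We claim that if $E$ is good and $u\in\cF$ is $E$-convertible with $\num n$, then $V(u,n)$.

Enlarge $E$ as follows. Whenever $a\mapsto m$ is present and $a$ rewrites at a proper subterm to a non-numeral $a'$, add $a'\mapsto m$. Rewriting reduces the number of symbols outside numerals, and no new values arise, so this process is finite. By ($\dagger$) and induction, the enlarged set is good. Also by ($\dagger$), if such an $a'$ is a numeral then it is $\num m$.

The enlarged system is locally confluent. Rewrites at disjoint positions commute, rewrites at the same position agree because $V$ is single-valued, and nested rewrites join by construction. It terminates, so it is confluent by Newman's lemma. This last step is finite combinatorics, available through transfer. Numerals are irreducible, so $u$ rewrites to $\num n$. Induction backwards along the rewriting, using ($\dagger$), proves the claim.

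\emph{Conclusion.} Given a generating sequence, prove by induction on its initial segments that there is a good $E$ under which every generated fact $u\mapsto n$ has $u$ convertible with $\num n$. Replacement preserves this with the same $E$. At an instance of a scheme, the premises concern terms in $\cF$, so they satisfy $V$ by the claim. By~\eqref{eq:V} and the derivation justifying the scheme, the conclusion satisfies $V$. Add it to $E$ unless its term is a numeral, in which case there is nothing to add.

The induction formula is built from $V$ and quantifier-free formulas by $\land,\lor,\forall,\exists$, so Lemma~\ref{lem:positive} suffices for this reasoning. We obtain $K(\gn t,1)\vdash V(\gn t,1)\vdash t$. The whole derivation is assembled primitive recursively from $d$ and $t$, and $\IS$ verifies its correctness.
\end{proof}

\begin{thm}[Leivant's principle]
\label{thm:leivant}
$\GR$ is sound for RGA.
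\end{thm}

\begin{proof}
Only (Le) remains. Let $d$ derive $H[B]^*$, and write $[C]$ for $X_d(C^*)$. Theorem~\ref{thm:ground}, Lemma~\ref{lem:correct} and transfer give $\vdash[H[B]]$ and
\[
[C\land D]\vdash[C]\land[D],\qquad [C\lor D]\vdash[C]\lor[D],\qquad [\Box C\Rightarrow D],\ \Box C^*\vdash[D].
\]
Lemma~\ref{lem:return} gives $[C]\vdash C^*$ for every $C$. Since $[B]$ is $\Sigma_1$, we also have $[B]\vdash\Box[B]\vdash\Box B^*$. Induction on the context now gives $[H[B]]\vdash H[B\land\Box B]^*$.

Each step holds verifiably. Hence $\IS$ proves $\Box H[B]^*\to\Box H[B\land\Box B]^*$, and one more transfer finishes the proof.
\end{proof}

\section{Completeness for RGA}
\label{sec:complete}

Fix a judgment $\Gamma\vdash A$ between normal formulas, and let $\Phi$ be the set of its subformulas. We first describe underivability by a finite table, and then turn the table into a realization.

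\subsection{Finite Tables}

A \emph{state} is a set $w\subseteq\Phi$ with the following properties, for formulas of $\Phi$. It contains $\T$, omits $\F$, and does not contain both $p$ and $\neg p$. It contains a conjunction exactly when it contains both parts, and a disjunction exactly when it contains at least one. If it contains $\Box B$ and $\Box B\Rightarrow C$, it contains $C$.

A \emph{table} consists of a set of \emph{outer} states and a set of \emph{inner} states, kept as separate copies, subject to two conditions.
\begin{enumerate}
\item[(T1)] If $(\Box B\Rightarrow C)\in\Phi\setminus w$, some state $v\supseteq w$ of the same kind contains $\Box B$ and omits $C$.
\item[(T2)] If $\Box B\in\Phi\setminus w$, some inner state $v$ contains $\Box B$, omits $B$, and contains $C$ and $\Box C$ for every $\Box C\in w$. If $w$ is inner, then also $v\supseteq w$.
\end{enumerate}

\begin{lem}[tables]
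\label{lem:table}
If $\GR$ does not derive $\Gamma\vdash A$, some table has an outer state $w_0$ that contains $\Gamma$ and omits $A$.
\end{lem}

\begin{proof}
A \emph{prime theory} is a set of modal formulas that is closed under derivability, omits $\F$, and contains a disjunct of each of its disjunctions. If a set does not derive $B$, then any maximal extension not deriving $B$ is prime, by proof by cases.

Write $\boxdot B$ for $B\land\Box B$. Define $B^\sharp$ for normal $B$ as follows. It fixes $\F$, $\T$ and boxed formulas, commutes with $\land$ and $\lor$, and satisfies
\[
\ell^\sharp=\boxdot\ell,\qquad(\Box B\Rightarrow C)^\sharp=\boxdot(\Box B\Rightarrow C^\sharp).
\]
Then
\[
B^\sharp\vdash B,\qquad B^\sharp\vdash\Box B^\sharp,\qquad\Box B\vdash\Box B^\sharp .
\]
The first two follow by induction, using (K) and (4). The third follows by applying (Le) from the inside out.

Each prime theory $\Delta$ supplies the outer state $\Delta\cap\Phi$ and the inner state $\{B\in\Phi:B^\sharp\in\Delta\}$. These have the same boxed formulas. Put $\Delta^\Box=\{B:\Box B\in\Delta\}$, which is closed under derivability by (K). If a prime theory $\Delta'$ includes $\Delta$ or $\Delta^\Box$, its inner state includes that of $\Delta$. In the second case this uses $B^\sharp\vdash\Box B^\sharp$.

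For (T1) at an outer state, $\Delta\cup\{\Box B\}$ does not derive $C$, so extend it to a prime theory omitting $C$. At an inner state, $\Box B\Rightarrow C^\sharp$ is missing from $\Delta$ or from $\Delta^\Box$. Add $\Box B$ to that set, and extend to a prime theory omitting $C^\sharp$.

For (T2), suppose $\Box B\notin\Delta$. By (L), $\Delta^\Box\cup\{\Box B\}$ does not derive $B$. Extend it to a prime $\Delta'$ omitting $B$, and hence omitting $B^\sharp$. If $\Box C\in\Delta$ with $C$ normal, then $C^\sharp$ and $\Box C$ lie in $\Delta^\Box$. So the inner state of $\Delta'$ is as required.

Finally, obtain $w_0$ from a prime theory containing $\Gamma$ and omitting $A$.
\end{proof}

\subsection{A Process That Plays Against Proofs}

Fix any table with such a state $w_0$, and fix witnesses for (T1) and (T2). We define a computable process, the \emph{run}. It may wait forever before it \emph{starts}. Once started, it holds a state, a \emph{target} formula missing from that state, and an index for a set of facts. Some of its moves are \emph{jumps}, and it is in \emph{phase} $i$ when it has made exactly $i$ of them.

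From an index for the run we form these $\Sigma_1$ sentences:
\[
\begin{array}{ll}
\theta_i&\text{the run starts and makes at least $i$ jumps,}\\
\at_i(w)&\text{at some stage of phase $i$ the state is $w$,}\\
\inn(\ell),\ \out(\ell)&\text{the run visits an inner, respectively outer, state containing $\ell$.}
\end{array}
\]
Put
\[
\ell^+:=\inn(\ell)\lor(\out(\ell)\land\neg\theta_1),
\]
and extend $+$ to normal formulas. Each $B^+$ is a first-order sentence.

Write $\theta_1=\exists y\,\delta$. Let $X_0$ be $\Fin$ together with the facts $\forall y\,\neg\delta\mapsto1$, $\ \theta_1\mapsto0$ and $\neg\theta_1\mapsto1$, labelled $\omega,\omega+1,\omega+2$. Provably in $\IS$, if $\theta_1$ is false then $X_0$ is a ground of rank $2$.

Before it has started, the run checks at stage $s$ whether $s$ codes a derivation $d$ of
\begin{equation}
\label{eq:start}
\theta_0,\ \Box\theta_1,\ \neg\theta_1\vdash A^+ .
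\end{equation}
If so, it starts in state $w_0$, with target $A$ and set $G_d(X_0)$. At each later stage $s$, in state $w$, it makes the first of the following moves that applies.
\begin{description}
\item[Jump.] If some $d\le s$ derives $\vdash B^+$ with $\Box B\in\Phi\setminus w$, take the least such pair $(d,B)$. Go to the state given by (T2), with target $B$ and set $X_d$.
\item[Play.] If the target is a conjunction, replace it by its first conjunct missing from $w$. If it is $B_1\lor B_2$ and the set has enumerated some $B_j^+\mapsto1$ within $s$ steps, replace it by the first such $B_j$. If it is $\Box B\Rightarrow C$, go to the state given by (T1), with target $C$. Otherwise do nothing.
\end{description}
This definition is primitive recursive in the stage and the index. The recursion theorem therefore supplies a run that refers to itself, and $\IS$ proves its totality and defining equations.

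The following observations are also provable in $\IS$. States are outer in phase $0$ and inner afterwards. They increase under inclusion at every move except possibly the first jump. Boxed formulas are never lost, and each jump adds one. So $\theta_{M+1}$ is false, where $M$ is the number of boxed formulas in $\Phi$.

It follows that $\inn(p)$ and $\inn(\neg p)$ are incompatible, as are $\out(p)$ and $\out(\neg p)$, and that $\inn(\ell)$ implies $\theta_1$. By transfer and~\eqref{eq:search}, each of $p^+$ and $(\neg p)^+$ entails the negation of the other in RGA. Lemma~\ref{lem:polar} gives a realization with $B^*\eqv B^+$ for all normal $B$.

\subsection{Every Phase Provably Ends}

The idea is that the run refutes its target while the extracted ground defends it. They cannot both succeed, so another jump must interrupt the play. For any one triggering derivation, RGA can establish this, provided it may assume that the next jump is provable. L\"ob's rule removes that assumption.

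\begin{lem}[analysis of the run]
\label{lem:run}
For $0\le i\le M$ and each state $w$ of the kind occurring in phase $i$:
\begin{enumerate}
\item[$(a_i)$] If $\Box B\in w$, then $\IS$ proves $\at_i(w)\land\Box\theta_{i+1}\to\Box B^+$.
\item[$(b_i)$] $\IS$ proves: if phase $i$ begins with target $B$ and a self-supporting set containing $B^+\mapsto1$, and $\Box\theta_{i+1}$ holds, then $\theta_{i+1}$ holds.
\item[$(c_i)$] If $i\ge1$, then $\IS$ proves $\theta_i\to\Box\theta_{i+1}$.
\item[$(d_i)$] If $i\ge1$ and $B\in w$, then RGA derives $\at_i(w)\vdash B^+$. For $i=0$ the same holds with the extra hypotheses $\Box\theta_1$ and $\neg\theta_1$.
\end{enumerate}
\end{lem}

\begin{proof}
We use downward induction on $i$. The assertion $(d_{M+1})$ holds because its hypothesis is refutable. Assume $(d_j)$ for all $j>i$.

\emph{Proof of $(a_i)$.} After visiting $w$, the run keeps $\Box B$. By (T2), its next jump lands in a state containing $B$. So transfer gives
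\[
\at_i(w),\ \theta_{i+1}\vdash\bigvee_{v\ni B}\at_{i+1}(v).
\]
By $(d_{i+1})$ these hypotheses yield $B^+$. Thus $\IS$ proves $\Box\at_i(w)\land\Box\theta_{i+1}\to\Box B^+$. Now use $\Sigma_1$-completeness for $\at_i(w)$.

\emph{Proof of $(b_i)$.} Work in $\IS$, and suppose that there is no further jump. We check that the current target $C$ always has $C^+\mapsto1$ in the set. For conjunctions and disjunctions this follows from Lemma~\ref{lem:correct}(3), which also shows that the run does not wait forever at a disjunction. At $\Box C\Rightarrow D$ the run moves to a state containing $\Box C$. By $(a_i)$, the sentence $\Box C^+$ is true, so the same lemma gives $D^+\mapsto1$.

Targets get shorter. The run therefore settles in a state $v$ with a target $C\notin v$ that is $\F$, a literal or a boxed formula. By Lemma~\ref{lem:correct}(2), $C^+$ is true. So $C$ is not $\F$. If $C=\Box D$, a derivation of $D^+$ exists, and the run eventually jumps. If $C$ is a literal, then $\inn(C)$ holds when $i\ge1$, and $\out(C)$ holds when $i=0$. All visited states of the relevant kind are included in $v$, so $C\in v$. Each case is contradictory.

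\emph{Proof of $(c_i)$.} Work in $\IS$ and assume $\theta_i$. Let the $i$th jump be triggered by a derivation $d$ of $B^+$. This $\Sigma_1$ fact about the particular $d$ has an $\IS$-proof. By the verifiable form of Theorem~\ref{thm:ground}, there is also an $\IS$-proof that $X_d$ is self-supporting and contains $B^+\mapsto1$. Combining these with the fixed proof of $(b_i)$ gives an $\IS$-proof of $\Box\theta_{i+1}\to\theta_{i+1}$. Verifiable transfer turns it into an RGA-derivation of $\Box\theta_{i+1}\vdash\theta_{i+1}$. L\"ob's rule then gives a derivation of $\theta_{i+1}$. Hence $\Box\theta_{i+1}$.

\emph{Proof of $(d_i)$.} Use induction on $B$, for all states at once. Literals follow from their definition by transfer, and $\T,\land,\lor$ are immediate. Boxed formulas follow by transfer from $(a_i)$, together with $(c_i)$ if $i\ge1$.

Let $(\Box C\Rightarrow D)\in w$. Once a derivation of $C^+$ has appeared, the run jumps at every stage at which its state omits $\Box C$. It cannot do so more than $M$ times. For $i\ge1$, transfer therefore gives
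\[
\at_i(w),\ \Box C^+\vdash\bigvee\{\at_j(v):\ i\le j\le M,\ v\supseteq w,\ \Box C\in v\}.
\]
Every such $v$ contains $D$. Each disjunct yields $D^+$, by $(d_j)$ if $j>i$ and by the induction on formulas if $j=i$. Discharge $\Box C^+$ by~\eqref{eq:search}. For $i=0$, the disjunction instead consists of the terms with $j=0$ and the alternative $\theta_1$, which the extra hypothesis excludes.
\end{proof}

In particular, \emph{the run never actually jumps}. If $\theta_1$ were true, then $(c_i)$ and the soundness of RGA would make $\theta_2,\ldots,\theta_{M+1}$ true in turn.

\begin{proof}[Proof of Theorem~\ref{thm:main} for RGA]
Soundness is Theorem~\ref{thm:leivant}. Given a table as above, suppose that RGA derives $\Gamma^*\vdash A^*$, and hence $\Gamma^+\vdash A^+$. Since $\theta_0\vdash\at_0(w_0)$, part $(d_0)$ shows that~\eqref{eq:start} is derivable. So the run really starts, with some particular derivation $d$, and $\IS$ proves that it does.

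Reason in $\IS$ under the assumptions $\Box\theta_1$ and $\neg\theta_1$. Then $X_0$ is a ground giving value $1$ to all three hypotheses of~\eqref{eq:start}. By Theorem~\ref{thm:ground}, $G_d(X_0)$ is a ground containing $A^+\mapsto1$. Part $(b_0)$ gives $\theta_1$, a contradiction.

Thus $\IS$ proves $\Box\theta_1\to\theta_1$. By transfer and L\"ob's rule, RGA proves $\theta_1$, which is false. So the judgment is not valid.

We have shown that underivability implies the existence of a table with a state $w_0$ as above, which implies invalidity, which implies underivability. There are only finitely many candidate tables over $\Phi$, so $\GR$ is decidable.
\end{proof}

\subsection{The True Conditions}

\begin{proof}[Proof of Theorem~\ref{thm:true} for RGA]
The three schemes are $\omega$-true under every realization. The first is a true first-order sentence. The second is provable if $B^*$ is, and otherwise follows from the true sentence $\neg\Box B^*$. For the third, if $d$ derives $B^*\lor C^*$, then $X_d(B^*)$ or $X_d(C^*)$ is true. That sentence is provable, so Lemma~\ref{lem:return} gives a proof of the corresponding disjunct. One direction now follows from Theorem~\ref{thm:leivant} and $\omega$-soundness.

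Conversely, let $\Theta$ be a prime theory containing $\Gamma$ and all three schemes, and omitting $A$. The second and third schemes make $\Delta=\Theta^\Box$ a prime theory included in $\Theta$. For normal $B$, the formulas $B$, $\Box B$ and $B^\sharp$ are either all in $\Delta$ or all outside it. So in the table from Lemma~\ref{lem:table}, the inner state of $\Delta$ is $w_*=\Delta\cap\Phi$. For $\Box B\in\Phi$,
\[
\Box B\in\Theta\iff\Box B\in w_*\iff B\in w_* .
\]

Modify the run so that it starts immediately in $w_*$ and does not play during phase $0$. All its states are now inner. Put $\ell^+=\inn(\ell)\lor\neg\theta_1$ if $\ell\in\Theta$, and $\ell^+=\inn(\ell)$ otherwise. If $\ell\in\Theta$, the opposite literal is missing from $w_*$, so a visit to a state containing it implies $\theta_1$. Hence Lemma~\ref{lem:polar} still applies. The proof of Lemma~\ref{lem:run} is unchanged for $i\ge1$, and again the run never actually jumps.

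RGA proves $B^+$ for every $B\in w_*$, by induction on $B$. For a literal, $\inn(\ell)$ is a true $\Sigma_1$ sentence. For $\Box C$, use $C\in w_*$ and (K). For a conditional, use the displayed case distinction in the proof of $(d_i)$, with $w_*$ as the only state of phase $0$. Conjunctions and disjunctions are immediate.

Therefore $\Box B^+$ is true if $\Box B\in w_*$. It is false for the other boxed formulas of $\Phi$, since there is no jump. Also, $\ell^+$ is true exactly when $\ell\in\Theta$. Because $\Theta$ decides boxed formulas, it contains $\Box B\Rightarrow C$ exactly when it omits $\Box B$ or contains $C$. By induction, $B^+$ is true exactly when $B\in\Theta$, for all $B\in\Phi$. The realization thus makes $\Gamma$ $\omega$-true and does not make $A$ $\omega$-true.
\end{proof}

\section{Completeness for OGA}
\label{sec:oga}

We use Solovay's theorems in their standard general form~\cite{solovay,boolos,ab}. Let $U$ be a sound, primitive recursively axiomatized extension of Peano arithmetic, with its usual provability predicate. A classical modal formula $D$ is provable in $U$ under all interpretations exactly when it holds in all finite transitive irreflexive Kripke models. It is true under all interpretations exactly when it holds at every world of such a model that satisfies $\Box C\to C$ for each subformula $\Box C$ of $D$.

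\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:true} for OGA]
By induction on formulas, using ATI at quantifiers, OGA decides every first-order formula. So (Dec) is sound, and Lemma~\ref{lem:lob} gives the soundness of $\GO$. Reflection instances are $\omega$-true by the argument used for RGA.

Decided hypotheses can be discharged. The first-order theorems of OGA are therefore closed under classical logic and include Peano arithmetic. They form a sound theory $U$. Axiomatize it by Craig's method, padding each theorem according to the code of its derivation. The closure under classical logic is given by a primitive recursive transformation of derivations. So Peano arithmetic proves that $U$-provability and OGA-provability agree on first-order sentences.

Translate a normal formula $B$ into a classical modal formula $B^\circ$ by
\[
p^\circ=p_1,\qquad(\neg p)^\circ=p_2\land\neg p_1,
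\]
reading $\Rightarrow$ as $\to$. Given $\Gamma\vdash A$ with subformulas $\Phi$, form a Kripke model whose worlds are the sets $\Delta\cap\Phi$, for prime $\GO$-theories $\Delta$. Let $p_1$ hold where $p$ is present, and $p_2$ where $\neg p$ is present. Let $w$ see $v$ if $v$ contains $C$ and $\Box C$ for each $\Box C\in w$, and contains some boxed formula missing from $w$. This relation is transitive and irreflexive.

For $B\in\Phi$, the formula $B^\circ$ holds at $w$ exactly when $B\in w$. In the induction, (Dec) handles $\Rightarrow$. If $\Box B\notin\Delta$, then (L) gives a prime extension of $\Delta^\Box\cup\{\Box B\}$ omitting $B$, and this supplies the required successor.

If $\GO$ does not derive $\Gamma\vdash A$, then $\bigwedge\Gamma^\circ\to A^\circ$ fails at some world. Solovay's first theorem gives an interpretation under which $U$ does not prove it. Let $\ell^+$ be the interpretation of $\ell^\circ$. The hypotheses of Lemma~\ref{lem:polar} hold, and by induction each $B^+$ is $U$-equivalent to the interpretation of $B^\circ$. If OGA derived $\Gamma^*\vdash A^*$ for the resulting realization, discharging the decided hypotheses $\Gamma^+$ would put $\bigwedge\Gamma^+\to A^+$ in $U$. So the judgment is not valid.

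Any finite countermodel of the translated formula gives invalidity in this way. The one just constructed has at most $2^{|\Phi|}$ worlds, so $\GO$ is decidable.

Finally, suppose that $A$ is not derivable from $\Gamma$ and reflection instances. Take a prime theory containing these and omitting $A$. Its world satisfies $\Box C^\circ\to C^\circ$ for all $\Box C\in\Phi$. Solovay's second theorem gives an interpretation making $\Gamma^\circ$ true and $A^\circ$ false. The same use of Lemma~\ref{lem:polar} completes the proof.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Constructive provability logic.}
Leivant~\cite{leivant} found the principle $\Box(A\lor B)\to\Box(\boxdot A\lor B)$ for Heyting arithmetic. Ardeshir and Mojtahedi~\cite{am} use its extended form in determining the $\Sigma_1$-provability logic of that theory, and theirs is the closest earlier work. The calculus $\GR$ resembles a fragment of their $\mathsf{LLe}^+$, with negation in the style of Nelson~\cite{nelson} and without the axiom $p\to\Box p$. Lemma~\ref{lem:table} follows the pattern of their conservation theorem, and $\sharp$ is a variant of the provability translation studied by Visser~\cite{visser}. Their Solovay function also has two kinds of move. Visser and Zoethout~\cite{vz} reprove their theorem using slow provability, and Mojtahedi~\cite{mojtahedi} determines the full provability logic of Heyting arithmetic.

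These results do not settle the question for RGA, since provability logic is not monotone in the theory and RGA's sentences are not all first-order. The additional ingredients here are the return lemma for untyped terms and the play against extracted grounds. The latter also handles hypotheses such as $p$ and $\neg\Box A$, which do not imply their own provability.

\paragraph{Conservation.}
Lemma~\ref{lem:transfer} is a version for RGA of results on intuitionistic $\Pi_2$-induction by Wehmeier~\cite{wehmeier} and Burr~\cite{burr}. Its proof uses Friedman's translation~\cite{friedman} with a varying escape formula, an idea found in Coquand and Hofmann~\cite{ch} and Avigad~\cite{avigad}.

\paragraph{Partial truth.}
The support clauses are those of a Kripke-style fixed point~\cite{kripke}. Bounding the stages that a derivation needs is a familiar method in axiomatic truth~\cite{cantini,hh}. Grounds add enumerability and closure under replacement, which RGA's unrestricted equality rule requires. Nicolai and Stern~\cite{ns} prove Solovay-style theorems for Kripke--Feferman theories, with the modality read as truth.

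\section{Conclusion and Outlook}
\label{sec:concl}

The propositional derivability conditions of RGA and OGA can now be decided by a finite search. L\"ob's theorem is common to both systems. What ATI changes is one scheme: it supplies decidedness of provability and removes Leivant's principle.

Two extensions remain open here. One is the logic of the predicate ``$\Gamma\vdash c$ is derivable.'' Without a deduction theorem, this predicate has no evident reduction to provability of sentences in RGA, and it would describe what the system knows about adopting fictions as hypotheses. The other is the joint logic of the two provability predicates, which would describe what each system knows about the other.

\end{document}
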